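# A short proof of asymptotic optimality for rendezvous by consensus on enclosing shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Notarstefano and Bullo proposed two rendezvous laws for first order agents with bounded inputs and limited communication range. Their main theorem says that both laws approach the centralized minimum time solution as the input bound $r$ vanishes, and that one of them has time complexity $\Theta(n/r)$ for $n$ agents. We give a short, self-contained proof. One partial order handles both underlying consensus algorithms, and the triangle inequality replaces the geometric analysis of the motion. Each round spent before consensus delays the rendezvous by at most two rounds.

## I. Introduction

Mobile agents that want to meet as early as possible must find the best meeting point and travel to it. When communication has limited range these two problems interact: the estimates steer the agents, and the motion changes the graph over which the estimates are computed. In this paper we show that the slow motion limit can be analyzed while ignoring almost all of this interaction.

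Rendezvous with limited visibility, together with a rule for preserving connectivity, was studied in [1], and a framework for its time complexity was developed in [2]. In [3], Notarstefano and Bullo let the agents compute the minimal enclosing ball or orthotope of their initial positions while heading for the estimated center. Their main result is [3, Theorem 5.2]. Its proof rests on a convergence argument for balls, a separate reduction to leader election [4] for orthotopes, a lemma from [5] that locates the intermediate centers, and a description of the centralized optimum whose proof is omitted.

The approach was extended to abstract optimization programs and more general networks in [6]. That paper proves convergence by examining the limiting states of the nodes. It also gives a conservative bound on the completion time, a halting condition, and a slow motion limit for formation control [6, Proposition VII.3].

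Our contribution is a simpler proof of all of [3, Theorem 5.2]. We order the shapes so that both consensus algorithms become the same monotone flooding process, and a single lemma gives their correctness and running time. We then use nothing about the motion before consensus except the input bound and connectivity, so the intermediate centers never have to be located. The only fact needed about Euclidean balls is that the minimal enclosing one exists and is unique. The proof also supplies two points not written out in [3]: a bound on the consensus time that is uniform in $r$, although the graph sequence depends on $r$, and the lower bound in $\Theta(n/r)$.

The ingredients of the lemma are known. The flooding count is standard; see [4] and, for changing graphs, [7]. Monotonicity and finiteness of the set of radii are used in [3] and [6]. The two-sided comparison (7) below appears, for the costs of linear programs, in the proof of [8, Theorem 1].

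Section II describes the model and Section III solves the centralized problem. Section IV bounds the consensus time. Section V proves the main theorem, and Section VI concludes.

## II. Preliminaries

### A. Notation

We treat two cases together. Let $Q\subset\mathbb R^d$ be finite and nonempty.

- In the *ball case*, $\|\cdot\|=\|\cdot\|_2$, a *shape* is a closed Euclidean ball, and $M(Q)$ is the ball of least radius containing $Q$.
- In the *orthotope case*, $\|\cdot\|=\|\cdot\|_\infty$, a *shape* is a product of $d$ compact intervals, and $M(Q)$ is the smallest such product containing $Q$.

Shapes may be degenerate. The minimal ball exists because $x\mapsto\max_{q\in Q}\|q-x\|_2^2$ is continuous and coercive. It is unique because this function, a maximum of finitely many strictly convex functions, is strictly convex. We write $a_+=\max\{a,0\}$.

### B. The network

There are $n\ge2$ agents in $\mathbb R^d$, with dynamics
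$$p^{[i]}(t+1)=p^{[i]}(t)+u^{[i]}(t),\qquad \|u^{[i]}(t)\|\le r,\qquad t=0,1,2,\dots$$
The bound $r>0$ is called $r_{\rm ctr}$ in [3]. Let $P$ be the set of initial positions. We do not assume generic position.

The communication graph $\mathcal G(t)$ joins two agents when their distance is at most $r_{\rm cmm}$. This distance is measured either in $\|\cdot\|_2$ (disk graph) or in $\|\cdot\|_\infty$ (cube graph), and either graph may be used in either case. The set $\mathcal N_i(t)$ consists of $i$ and its neighbors. As the laws of [3] require, $\mathcal G(0)$ is connected.

### C. Rendezvous time and time complexity

The *rendezvous time* $T$ is the first time from which all agents remain at a common position. The task in [3] asks only that neighbors coincide, and the *time complexity* $\mathrm{TC}$ is the worst case, over initial configurations, of the first time from which this remains true.

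The two times agree when
$$2\sqrt d\,r\le r_{\rm cmm}.\tag{1}$$
Indeed, the task holds from time $T$ on. If $T\geq1$, then at time $T-1$ the agents do not all coincide, but they are one step from a common point. By (1) the graph is then complete, so the task fails at time $T-1$.

## III. The centralized problem

Let $c$ be the center of $M(P)$ and let $R=\max_{p\in P}\|p-c\|$. Every $x\in\mathbb R^d$ is at distance at least $R$ from some point of $P$. For balls this is the definition of $M(P)$. For orthotopes it holds because two points of $P$ differ by $2R$ in some coordinate. Hence no law achieves rendezvous in fewer than $R/r$ steps.

A *full speed step* toward $c$ replaces the error $e=p^{[i]}-c$ by
$$F(e)=(1-r/\|e\|)_+\,e,\qquad F(0)=0.$$
In the orthotope case, $F$ may instead be the scalar version of this map applied to each coordinate. Either way the step is admissible and $\|F(e)\|=(\|e\|-r)_+$. Taking full speed steps from the start is therefore optimal, and the centralized minimum time is
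$$T^*=\lceil R/r\rceil.\tag{2}$$

## IV. Distributed consensus on an enclosing shape

Informally, each agent repeatedly encloses everything that it and its neighbors remember, and it never forgets its own initial position. Formally, let $Q^{[i]}(0)=\{p^{[i]}(0)\}$, and let $Q^{[i]}(t+1)$ be any subset of
$$W^{[i]}(t)=\bigcup_{j\in\mathcal N_i(t)}\Big(Q^{[j]}(t)\cup\{p^{[j]}(0)\}\Big)$$
that has the same minimal shape as $W^{[i]}(t)$. All these sets are subsets of $P$. The *estimate* of agent $i$ is $S^{[i]}(t)=M(Q^{[i]}(t))$.

This recursion covers both algorithms of [3]. *FloodMEB* is the ball case with a smallest admissible subset. The orthotope case with $Q^{[i]}(t+1)=W^{[i]}(t)$ gives the estimates of *FloodMEO*, which stores only the least and greatest value of each coordinate.

The *consensus time* $\tau\le\infty$ is the first time at which all estimates equal $M(P)$. Set
$$K=\begin{cases}2^{n+1}(n-1)&\text{in the ball case,}\\ n-1&\text{in the orthotope case.}\end{cases}\tag{3}$$

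**Lemma 4.1 (Consensus time).** *If $\mathcal G(t)$ is connected for all $t<\tau$, then $\tau\le K$, and all estimates equal $M(P)$ from time $\tau$ on.*

*Proof.* For orthotopes, let $A\preceq B$ mean $A\subseteq B$. For balls, let it mean that $A=B$ or that $A$ has strictly smaller radius than $B$. Both are partial orders, and in both $M(Q)$ is the least shape containing $Q$. For balls, this is the uniqueness noted in Section II-A. The recursion therefore gives
$$p^{[i]}(0)\in S^{[i]}(t),\tag{4}$$
$$S^{[j]}(t)\preceq S^{[i]}(t+1)\preceq M(P)\qquad\text{for } j\in\mathcal N_i(t).\tag{5}$$
In particular, an estimate that contains $P$ equals $M(P)$ and never changes again.

Put $m=n-1$ and fix $j$ and $t$. The set of agents whose estimate is $\succeq S^{[j]}(t)$ contains $j$ at time $t$. By (5), in each round it keeps its members and gains all their neighbors. After $m$ rounds with connected graphs it contains every agent, so
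$$S^{[j]}(t)\preceq S^{[i]}(t+m)\qquad\text{for all } i,j.\tag{6}$$

Suppose $\tau>K$. For orthotopes, (6) with $t=0$ says that every estimate at time $m=K$ contains $P$, a contradiction.

For balls, fix an agent $i$. Whenever $t+2m\le K$, applying (6) twice gives
$$S^{[i]}(t)\preceq S^{[j]}(t+m)\preceq S^{[i]}(t+2m)\qquad\text{for all } j.\tag{7}$$
If the two ends were equal, all agents would hold the same ball at time $t+m$. By (4) that ball would contain $P$, contradicting $\tau>K$. So the estimates of agent $i$ at times $0,2m,4m,\dots,K$ are $2^n+1$ strictly increasing balls. This is impossible, since each is determined by a subset of $P$. ∎

## V. Approximation of minimum time rendezvous

The laws $\mathcal{CC}_{\rm MEB}$ (ball case) and $\mathcal{CC}_{\rm MEO}$ (orthotope case) run the corresponding consensus algorithm and move the agents as follows; see [3, Section V and the proof of Lemma 5.1].

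> Before time $\tau$, each agent heads for the center of its latest estimate, with an admissible step that is shortened as needed to keep the graph connected. From time $\tau$ on, the connectivity restriction is lifted and each agent takes full speed steps toward $c$.

The particular connectivity rule plays no role below. One choice [1] keeps every two neighbors within $r_{\rm cmm}/2$ of their current midpoint, a constraint that standing still always satisfies.

### A. Time complexity of the two laws

The following theorem is [3, Theorem 5.2] with explicit constants.

**Theorem 5.1.** *Let $d\geq1$ and $r_{\rm cmm}>0$, and let the agents communicate over the disk graph or the cube graph. For every $r>0$, each of the two laws achieves rendezvous at its center $c$, and*
$$T^*\le T\le T^*+2K.\tag{8}$$
*Consequently:*

*(i) Both laws are asymptotically optimal. For fixed initial positions, not all equal, $T/T^*\to1$ as $r\to0^+$. If all positions are equal, then $T=T^*=0$.*

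*(ii) In the orthotope case the worst case centralized time is $L=\lceil (n-1)r_{\rm cmm}/(2r)\rceil$. For all $n\ge2$ and all $r$ satisfying (1),*
$$L\le \mathrm{TC}(\mathcal{CC}_{\rm MEO})\le L+2(n-1)\le\Big(1+\frac{4r}{r_{\rm cmm}}\Big)L.$$
*Thus $\mathcal{CC}_{\rm MEO}$ is a constant factor approximation, and $\mathrm{TC}(\mathcal{CC}_{\rm MEO})\in\Theta(n/r)$ as $r\to0^+$ and $n\to\infty$, at any relative rate.*

*Proof.* By Lemma 4.1, $\tau\le K$. Each agent starts within $R$ of $c$ and moves at most $r$ per round, so at time $\tau$ it is within $R+\tau r$ of $c$. It then needs at most $\lceil R/r\rceil+\tau=T^*+\tau$ full speed steps to reach $c$, where it stays. Hence $T\le T^*+2\tau$. Since no law beats $T^*$, this proves (8).

For (i), note that $K$ does not depend on $r$, whereas $T^*\to\infty$ if $R>0$. If $R=0$, then $T^*=\tau=0$.

For (ii), since $\mathcal G(0)$ is connected, any two initial positions differ by at most $(n-1)r_{\rm cmm}$ in each coordinate. Thus $2R\le(n-1)r_{\rm cmm}$, with equality for agents spaced $r_{\rm cmm}$ apart along a coordinate axis. By (2), the largest value of $T^*$ is $L$. Now take the worst case in (8), with $K=n-1$, and use $n-1\le 2rL/r_{\rm cmm}$. ∎

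### B. Complements

The proof of the main theorem is complete. The following remarks concern the meaning of convergence and the implementation of the laws.

**Remark 5.2 (Convergence of trajectories).** In [3], convergence to the centralized solution is argued through the rendezvous time. The trajectories converge as well. If $p_*^{[i]}$ is the optimal trajectory of Section III, generated by the same map $F$, then
$$\|p^{[i]}(t)-p_*^{[i]}(t)\|\le 2Kr\qquad\text{for all } i \text{ and } t.$$
For $t\le\tau$ this follows from the input bound. Afterwards both errors evolve by $F$, so it suffices to show that $F$ is nonexpansive.

Let $\|x\|\ge\|y\|$, and write $F(x)=\alpha x$ and $F(y)=\beta y$ with $0\le\beta\le\alpha\le1$. Then
$$(1-\beta)\|y\|=\min\{r,\|y\|\}\le\min\{r,\|x\|\}=(1-\alpha)\|x\|,$$
so $(\alpha-\beta)\|y\|\le(1-\alpha)(\|x\|-\|y\|)$. Therefore
$$\|F(x)-F(y)\|\le\alpha\|x-y\|+(\alpha-\beta)\|y\|\le\|x-y\|.$$
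For the coordinatewise map, apply this to each coordinate. □

**Remark 5.3 (The delay need not vanish).** The limit $T/T^*\to1$ cannot be strengthened to $T-T^*\to0$. Take the disk graph and $r=1/k$, with $k$ a positive integer.

- In the ball case, use the points $(-1,0),(0,1),(1,0)$ and $r_{\rm cmm}=3/2$.
- In the orthotope case, use $(0,0),(0,1),(1,1),(2,1)$ and $r_{\rm cmm}=1$.

In both examples $T^*=k$, and meeting at time $k$ requires the first agent to increase its first coordinate by $r$ in every round. Its first step fails to do so, being parallel to $(1,1)$ in the first example and to $(0,1)$ in the second. Hence $T\ge T^*+1$. □

**Remark 5.4 (Local detection of consensus).** Agents that know $n$ need not be told $\tau$. In the manner of the halting rules of [6] and [8], let each agent switch to full speed once its estimate has been unchanged for $2(n-1)$ rounds. The graph is connected up to the first switch, so the argument at (7), which is valid for both shapes, shows that no agent switches before $\tau$. All agents have switched by time $\tau+2(n-1)$. Thus (8) holds with $K+2(n-1)$ in place of $K$, and both asymptotic optimality and the order $\Theta(n/r)$ are preserved. □

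## VI. Conclusions

The main theorem of [3] follows from two facts. Consensus is reached within a number of rounds bounded in terms of $n$ alone, and each of those rounds delays the rendezvous by at most two. Our bound for *FloodMEB* is crude, because the theorem needs only its independence of $r$. By the same proof, a linear bound on its consensus time would give $\mathcal{CC}_{\rm MEB}$ time complexity $\Theta(n/r)$ as well. We do not establish such a bound here.
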